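# Polylogarithmic Time Online Control for General Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic controller for known linear dynamical systems with adversarial disturbances and convex costs. It competes with every linear policy of stability margin $\gamma$, and its worst-case time per round is polylogarithmic in $1/\gamma$. Such a running time was previously known only against policies with a diagonalizable closed loop and real eigenvalues. We make no assumption on the spectrum.

The faster controller also has smaller regret. In the standard cost model, we improve the regret over $T$ rounds from $\tilde O(\gamma^{-4}\sqrt T)$ to $\tilde O(\gamma^{-5/2}\sqrt T)$, and we prove a matching lower bound. For strongly convex costs we obtain polylogarithmic regret in polylogarithmic time per round. The result for convex costs extends to partially observed systems. Our main tool is an exact, zero-latency implementation of online gradient descent on a filter of length $H$, using $O(\log^3 H)$ operations per round.

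## 1 Introduction

Much of the recent progress in online control has come from learning a linear filter of past disturbances. In the basic problem, a state $x_t\in\mathbb R^d$ evolves as

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,\qquad \|w_t\|\le W, \tag{1}$$

where $A$ and $B$ are known and the disturbances $w_t$ are arbitrary. In round $t\le T$ the controller sees $x_t$ and chooses $u_t\in\mathbb R^m$. We take $m\le d$ to shorten the running times. The controller pays $c_t(z_t)$, where $z_t=(x_t,u_t)$, and then receives a subgradient $g_t$ of $c_t$ at $z_t$. The costs are arbitrary convex functions whose subgradients satisfy

$$\|\nabla c_t(z)\|\le L_0+L_1\|z\|. \tag{2}$$

Lipschitz costs have $L_1=0$. The standard model of Agarwal et al. (2019) has $L_0=0$.

The benchmark is the best stable linear policy in hindsight. A linear time-invariant policy $\pi$ has trajectory $z_t^\pi=\sum_{i\ge0}\Phi_iw_{t-1-i}$, where $\Phi_i=[X_i;U_i]$, $X_0=I$ and $X_{i+1}=AX_i+BU_i$. For $0<\gamma\le1/2$, let $\Pi(\kappa,\gamma)$ consist of the policies with

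$$\|\Phi_i\|\le\kappa(1-\gamma)^i\quad\text{for all }i\ge0.$$

We assume this class is nonempty. The policy $u_t=Kx_t$ has $\Phi_i=[I;K](A+BK)^i$, so the class contains the usual strongly stable policies, after a polynomial change in $\kappa$. It also contains policies with internal state. The regret is

$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t(z_t)-\inf_{\pi\in\Pi(\kappa,\gamma)}\sum_{t=1}^Tc_t(z_t^\pi).$$

A policy of margin $\gamma$ remembers a disturbance for about $1/\gamma$ rounds. The gradient perturbation controller of Agarwal et al. (2019) therefore learns a filter of length $H\approx\gamma^{-1}\log T$. It has regret $\tilde O(\gamma^{-11/2}\sqrt T)$ and spends $\Omega(H)$ time per round. Later controllers handle partial observation (Simchowitz, Singh and Hazan 2020), achieve polylogarithmic regret (Foster and Simchowitz 2020; Simchowitz 2020), or treat memory more sharply (Kumar, Dean and Kleinberg 2023). They also maintain the filter explicitly.

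Brahmbhatt et al. (2025a) reduced the amortized time to $\mathrm{polylog}(T/\gamma)$, with regret $\tilde O(\gamma^{-4}\sqrt T)$. They project the filter onto a few eigenvectors of a Hankel matrix. This spectral method has been carried over to partial observation (Brahmbhatt et al. 2025b) and to distributed control (Chang 2026).

The spectral method needs a diagonalizable benchmark with real eigenvalues, which excludes oscillating closed loops. A different basis does not help. For a uniformly random frequency $\omega$, the sequence $((1-\gamma)^je^{\mathrm i\omega j})_{j\ge0}$ has a diagonal second moment matrix with entries $(1-\gamma)^{2j}$. A fixed $k$-dimensional subspace thus captures only an $O(k\gamma)$ fraction of its energy on average.

This leaves two questions. *Can one compete with all stable linear policies in time polylogarithmic in $1/\gamma$? If so, can the regret have the best possible dependence on $\gamma$?*

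**Our Contributions.** The answer to both questions is yes. Let $P$ be the value matrix of the linear quadratic regulator (LQR) for $(A,B)$ with cost $\|x\|^2+\|u\|^2$, and let $\tau=\|P\|$. This parameter measures how slowly the plant can be steered, and $1\le\tau\le\kappa^2/\gamma$.

- *Convex Costs (Theorem 9):* With $O(d^2\log^3(\kappa\gamma^{-1}\log T))$ operations in every round, we obtain regret
$$\tilde O\left(\Big(\frac{L_0\kappa W\sqrt d}{\gamma}+\frac{L_1\kappa^2W^2d}{\gamma^2}\Big)\sqrt{\tau T}\right).$$
In the standard model this is $\tilde O(\gamma^{-5/2}\sqrt T)$.

- *Strongly Convex Costs (Theorem 10):* We obtain regret $\mathrm{poly}(1/\gamma)\log^4T$ with $d^3\,\mathrm{polylog}(dT/\gamma)$ operations in every round, treating the remaining parameters as constants.

- *Lower Bounds (Theorem 12):* For $\kappa=2$ and Lipschitz costs, our regret is optimal in $L_0,W,d,\tau,\gamma$ and $T$ simultaneously, up to a factor $O(\log T)$. In the standard model, regret $\Omega(\gamma^{-5/2}\sqrt T)$ is unavoidable. Both bounds allow unlimited computation and use only benchmarks with real eigenvalues.

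Running times count arithmetic operations on real numbers. They exclude a one-time preprocessing of the plant, described before Theorem 9. The memory remains $\tilde O(d^2(\tau+1/\gamma))$. We do not claim that the dependence on $\kappa$, or the bound for strongly convex costs, is optimal.

**Applications.** Since our benchmark includes policies with internal state, the result for convex costs transfers to output feedback (Corollary 11). The plant may be unstable, and the competing controllers may have any order and any stable spectrum. Our data structure also applies directly to sequence prediction. It runs online gradient descent over the last $H$ values of a scalar time series, with any differentiable loss, in $O(\log^3H)$ time per prediction.

**Our Techniques.** We keep all $H$ coefficients of the filter, but never form their current values. The controller needs only the product of the current filter with the current window of disturbances. This product is a trilinear expression in three streams, and it is symmetric in the age of a gradient and the lag of a coefficient. We use the symmetry to cut it into $O(\log H)$ strips, each of which can be evaluated ahead of time by Toeplitz matrix-vector products.

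Zero-latency convolution with a *fixed* filter is classical (Fischer and Stockmeyer 1974; Gardner 1995). Benesty and Duhamel (1992) accelerated the exact least-mean-squares recursion by processing it in blocks. From offline autoregression we use two devices found in Shi and Woodruff (2019): accessing a lagged design matrix through fast products, and relating its Gram entries along diagonals. The latter is an instance of displacement structure (Kailath, Kung and Morf 1979).

For the regret bound, we measure the control relative to the LQR gain. In these coordinates the plant preserves energy, so we avoid the powers of $1/\gamma$ lost by summing its impulse response in absolute value. We then apply the adjoint of the plant to the observed gradients. This turns control into online learning with delay $\tilde O(\tau)$.

The energy identity is classical. Foster and Simchowitz (2020) combined the LQR gain with delayed learning for fixed quadratic costs, and Mhaisen and Iosifidis (2024) also convert memory into delay. The adjoint update appears in adaptive filtering (Wan 1996). Our second-order learner uses the Gram matrix of the signal, as does Simchowitz (2020), together with the determinant argument of Hazan, Agarwal and Kale (2007).

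Our lower bound holds a random sign fixed over each block of rounds, as in the lower bounds for learning with memory of Kumar, Dean and Kleinberg (2023). A controller could react once it sees the sign. We add a linear charge on the control that exactly cancels the benefit of reacting.

## 2 Fast Algorithms Based on Toeplitz Products

We begin with a learning problem that has no dynamics. All sequences vanish at times $t\le0$, and $T\ge3$. Fix a power of two $H\ge2$, a delay $h\ge1$ and a radius $D$. Put

$$\phi_t=(w_{t-1},\dots,w_{t-H}),\qquad \mathcal M=\{M\in\mathbb R^{m\times dH}:\|M\|_F\le D\},\qquad V=DW\sqrt H.$$

In round $t$ the learner sees $w_{t-1}$ and outputs $v_t=M_t\phi_t$ for some $M_t\in\mathcal M$. Thus $\|v_t\|\le V$. After round $t+h$ it receives a vector $\lambda_t\in\mathbb R^m$. For $\alpha\ge0$ and $N\in\mathcal M$, we wish to bound

$$R_\alpha(N)=\sum_{t=1}^T\Big(\langle\lambda_t,r_t\rangle-\frac\alpha2\|r_t\|^2\Big),\qquad r_t=(M_t-N)\phi_t. \tag{3}$$

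A *Toeplitz product of size $n$* is the product of a vector with a Toeplitz or Hankel matrix having $O(n)$ rows and columns. The FFT computes it in $O(n\log n)$ operations.

**Fixed Filters.** We recall how to output $\sum_{j<n}\theta_jy_{t-j}$ as soon as $y_t$ arrives, for a fixed $\theta$. Handle $j=0,1$ directly. For each $k=2,4,\dots$, handle the lags $k\le j<2k$ in blocks of $k/2$ rounds. The inputs needed for a block are known before the preceding block begins, so one Toeplitz product of size $k$ can be spread over that preceding block. The total is $O(\log^2n)$ operations per round, with $O(n)$ memory.

**Changing Filters.** Given scalar streams $a,b,y$, define

$$F_t^{n}(a,b,y)=\sum_{j=0}^{n-1}\Big(\sum_{s\le t}a_sb_{s-j}\Big)y_{t-j}=\sum_{i\ge0}\ \sum_{0\le j<n}a_{t-i}\,y_{t-j}\,b_{t-i-j}. \tag{4}$$

The expression in parentheses is the $j$-th coefficient of a filter that receives a gradient step in every round. We first treat the offline problem with no bound on the lag.

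**Lemma 1.** *Given the streams up to time $n$, the values $F_1^\infty,\dots,F_n^\infty$ can be computed in $O(n\log^2n)$ operations and $O(n)$ memory.*

*Proof.* Pad $n$ to a power of two, and write $F_t^\infty=\sum_{r,s\le t}a_sy_rb_{r+s-t}$. The *summary* of an interval $I=[t_0,t_0+\ell)$ consists of the $3\ell$ numbers

$$\theta_j=\sum_{s<t_0}a_sb_{s-j},\qquad \psi_j=\sum_{r<t_0}y_rb_{r-j},\qquad q_t=\sum_{r,s<t_0}a_sy_rb_{r+s-t},$$

for $0\le j<\ell$ and $t\in I$. Let $J=[t_0,t_1)$ be a prefix of $I$, and let $t\in I$ satisfy $t\ge t_1-1$. Splitting according to which of $r,s$ lie in $J$ gives

$$\sum_{r,s<t_1}a_sy_rb_{r+s-t}=q_t+\sum_{r\in J}y_r\theta_{t-r}+\sum_{s\in J}a_s\psi_{t-s}+\sum_{r,s\in J}a_sy_rb_{r+s-t}. \tag{5}$$

We compute the outputs on $I$ recursively from its summary. The summary of $[1,n]$ is zero. If $\ell=1$, then (5) with $J=I$ gives the output in constant time.

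Otherwise let $J$ be the left half of $I$. Its summary is part of the summary of $I$. For the right half, the vectors $\theta$ and $\psi$ are obtained by adding the terms indexed by $J$, which takes two Toeplitz products of size $\ell$. Its vector $q$ is given by (5). The first two sums on the right of (5) are Toeplitz products. For the last sum, convolve $a|_J$ with $y|_J$ to obtain $e_k=\sum_{r+s=k}a_sy_r$, and then compute $\sum_ke_kb_{k-t}$ by one more product.

The cost satisfies $C(\ell)=2C(\ell/2)+O(\ell\log\ell)$. The summaries on a recursion path have total size $O(n)$. ∎

**Lemma 2.** *Let $n\ge2$ be a power of two. Suppose $a_t,b_t,y_t$ vanish for $t\le n$ and are otherwise known in round $t-n$. Then $F_t^n$ can be output in round $t$ with $O(\log^2n)$ operations per round and $O(n)$ memory.*

*Proof.* Cut time into blocks $J=[t_0,t_0+n/2)$, and maintain $\theta_j=\sum_{s<t_0}a_sb_{s-j}$ for $j<n$. For $t\in J$, the terms of (4) with $s<t_0$ sum to $\sum_{j<n}\theta_jy_{t-j}$. This is one Toeplitz product for the whole block.

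For the remaining terms, set $a$ to zero before $t_0$, and set $b,y$ to zero before $t_0-n$. These terms are unchanged. Their sum is $F_t^\infty(a,b,y)-F_t^\infty(a,b',y')$, where $b',y'$ are the modified $b,y$ delayed by $n$. Both instances have length at most $2n$, so Lemma 1 applies. Another Toeplitz product updates $\theta$.

A block therefore takes $O(n\log^2n)$ operations. Its inputs are known before the preceding block begins, and we spread the work over that block. The outputs in the first two blocks are zero. ∎

For $n=1$ no advance knowledge is needed, because $F_t^1=y_t\sum_{s\le t}a_sb_s$. We now remove the need for it in general.

**Theorem 3.** *If $a_t,b_t,y_t$ arrive in round $t$, then $F_t^H(a,b,y)$ can be output exactly in round $t$, with $O(\log^3H)$ operations per round and $O(H)$ memory. The inputs may depend on earlier outputs.*

*Proof.* Consider the last sum in (4), over pairs $(i,j)$. Call $\{i\ge i_0,\ j_0\le j<j_0+n\}$ a *strip* of width $n$. The sum over this strip is $F^n_t$ applied to $a$ delayed by $i_0$, $b$ delayed by $i_0+j_0$, and $y$ delayed by $j_0$. Lemma 2 handles it if $i_0,j_0\ge n$, and a strip of width one always takes constant time. The summand is invariant under exchanging $(a,i)$ with $(y,j)$, so the same holds for mirror images of strips.

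Partition $\{i\ge0,\ 0\le j<H\}$ into $\{j=0\}$, $\{i=0,\ 1\le j<H\}$, and the sets

$$\mathcal S_n=\{i\ge n,\ n\le j<2n\},\qquad \mathcal S_n'=\{n\le i<2n,\ 2n\le j<H\},\qquad n=1,2,4,\dots,H/2.$$

To see that this is a partition, round $i,j\ge1$ down to powers of two $n_i,n_j$. The pair belongs only to $\mathcal S_{n_j}$ if $n_i\ge n_j$, and only to $\mathcal S'_{n_i}$ otherwise.

The first set is a strip of width one, and the second is a difference of two mirrored strips of width one. Each $\mathcal S_n$ is a strip with both offsets equal to its width. Each $\mathcal S'_n$ is the difference of the mirrored strips with $j\ge2n$ and $j\ge H$, whose offsets are at least $n$. There are $O(\log H)$ strips, of total width $O(H)$. They share a buffer of the last $O(H)$ inputs. ∎

**Linear Losses.** Algorithm 1 is gradient descent with lazy projection and delayed feedback. When $\Theta_t=0$, the minimum in Step 2 is $\eta$.

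> **Algorithm 1: Delayed Descent.** In round $t$:
> 1. Let $\Theta_t=\sum_{1\le s\le t-h-1}\lambda_s\phi_s^\top$, without forming it.
> 2. Let $M_t=-\min\{\eta,\ D/\|\Theta_t\|_F\}\,\Theta_t$.
> 3. Output $v_t=M_t\phi_t$.

To implement it, set $a_t=\lambda_{t-h-1}$, $b_t=w_{t-h-2}$ and $y_t=w_{t-1}$. All three are known in round $t$, and

$$\Theta_t\phi_t=\sum_{s\le t}a_s\sum_{j<H}\langle b_{s-j},y_{t-j}\rangle.$$

Expanding in coordinates gives $md$ instances of Theorem 3. Another $md$ instances, with $y=b$, give $\Theta_t\phi_{t-h-1}$. The norm is then maintained by

$$\|\Theta_t\|_F^2=\|\Theta_{t-1}\|_F^2+2\langle a_t,\Theta_t\phi_{t-h-1}\rangle-\|a_t\|^2\|\phi_{t-h-1}\|^2,$$

where the last factor is a sliding sum.

The analysis uses the standard *be-the-leader* inequality, which follows by induction. If $\widetilde M_k$ minimizes $f_0+\dots+f_k$ over $\mathcal M$ for each $k$, then $\sum_{k\ge0}f_k(\widetilde M_k)\le\sum_{k\ge0}f_k(N)$ for all $N\in\mathcal M$.

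**Theorem 4.** *Suppose $\sum_t\|\lambda_t\|^2\le4L^2T$, and let $\eta=D/(LW\sqrt{8(h+1)HT})$. Algorithm 1 uses $O(d^2\log^3H)$ operations per round, and for all $N\in\mathcal M$,*

$$R_0(N)\le3LV\sqrt{(h+1)T}.$$

*Proof.* The running time was shown above. Let $\nabla_t=\lambda_t\phi_t^\top$, $f_t(M)=\langle\nabla_t,M\rangle$ and $f_0(M)=\|M\|_F^2/(2\eta)$. The leader $\widetilde M_t$ is the projection of $-\eta\sum_{s\le t}\nabla_s$ onto $\mathcal M$. Since projection is nonexpansive, $\|M_t-\widetilde M_t\|_F\le\eta\sum_{s=t-h}^t\|\nabla_s\|_F$. Be-the-leader, followed by Cauchy–Schwarz for each value of $t-s$, gives

$$R_0(N)\le\frac{D^2}{2\eta}+\eta(h+1)\sum_t\|\nabla_t\|_F^2\le\frac{D^2}{2\eta}+4\eta(h+1)HW^2L^2T=2\sqrt2\,LV\sqrt{(h+1)T}.\qquad∎$$

**Quadratic Losses.** Now let $\alpha>0$. Put $n=\max\{H,h\}$ and $\mu=nHW^2$, and cut time into batches $I_1,I_2,\dots$ of $n$ rounds. The last batch may be shorter. We assume

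$$\sum_{t\in I_k}\|\lambda_t\|^2\le8nL^2\ \text{ for every }k,\qquad 6\alpha V\le L. \tag{6}$$

Define

$$f_0(M)=\frac{\alpha\mu}2\|M\|_F^2,\qquad f_k(M)=\sum_{t\in I_k}\Big(\langle\lambda_t,M\phi_t\rangle+\frac\alpha2\|M\phi_t-v_t\|^2\Big).$$

Let $\widetilde M_k$ be the corresponding leaders, with $\widetilde M_k=0$ for $k\le0$.

> **Algorithm 2: Delayed Leader.** Use the zero filter in the first four batches. For each $k\ge1$:
> 1. By the end of batch $k+1$, the function $f_k$ is known.
> 2. During batch $k+2$, compute $M\in\mathcal M$ with $\|M-\widetilde M_k\|_F\le D/T$.
> 3. During batch $k+3$, feed the signal to a fixed-filter routine for $M$.
> 4. During batch $k+4$, continue that routine and output $v_t=M\phi_t$.

Only Step 2 needs explanation. Let

$$Q_k=\mu I+\sum_{t\le kn}\phi_t\phi_t^\top,\qquad Y_k=\sum_{t\le kn}(v_t-\lambda_t/\alpha)\phi_t^\top,\qquad M(\nu)=Y_k(Q_k+\nu I)^{-1},$$

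where the sums stop at $T$. The norm $\|M(\nu)\|_F$ is nonincreasing in $\nu$. We have $\widetilde M_k=M(\nu^*)$, where $\nu^*$ is the least $\nu\ge0$ with $\|M(\nu)\|_F\le D$. In particular $\nu^*\le\|Y_k\|_F/D$. For $\nu\ge\nu^*$,

$$\|M(\nu^*)-M(\nu)\|_F=(\nu-\nu^*)\,\|M(\nu^*)(Q_k+\nu I)^{-1}\|_F\le(\nu-\nu^*)D/\mu.$$

It therefore suffices to bisect to an interval of width $\mu/T$ and take its upper endpoint. By (6), $\|Y_k\|_F/(\mu D)=O(TL/(\alpha V))$, so there are $O(\log(TL/(\alpha V)))$ bisection steps.

For the linear systems we use a theorem of Morf (1980) and Bitmead and Anderson (1980); see Pan (2001, Chapter 5). Let $Z$ be the down-shift matrix. *If a positive definite $p\times p$ matrix $Q$ is specified by $r$ rank-one terms summing to $Q-ZQZ^\top$, then after $O(r^2p\log^2p)$ operations, each system in $Q$ can be solved in $O(rp\log p)$ operations.*

Order the entries of $\phi_t$ so that the $H$ lags of each coordinate are consecutive and increasing. Then $Z\phi_t$ agrees with $\phi_{t+1}$ outside the $d$ positions of lag one. Let $Q=Q_k+\nu I$. Outside those $d$ rows and columns, $Q-ZQZ^\top$ telescopes to $-(Z\phi_{kn})(Z\phi_{kn})^\top$. Hence it is a sum of $2d+1$ rank-one terms. They can be read from $\phi_{kn}$ and the rows of $Q$ of lags $1$ and $H$. These rows and $Y_k$ are updated with $O(d^2)$ Toeplitz products of size $n$ per batch. Spreading all of this work over one batch gives the running time in the next theorem.

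**Theorem 5.** *Under (6), Algorithm 2 uses $O\big(d^3\log^2(dn)\log\frac{TL}{\alpha V}\big)$ operations per round, and for all $N\in\mathcal M$,*

$$R_\alpha(N)=O\big(ndHL^2\log T/\alpha\big).$$

*Proof.* If $M^{(k)}$ is the filter used in batch $k$, then $R_\alpha(N)=\sum_{k\ge1}(f_k(M^{(k)})-f_k(N))$.

Write $\|M\|_k^2=\mathrm{tr}(MQ_kM^\top)$, with dual norm $\|\cdot\|_{k,*}$. Let $\sigma_k=\sum_{t\in I_k}\phi_t^\top Q_k^{-1}\phi_t$, and let $\sigma_k=0$ for $k\le0$. The choice of $\mu$ gives $Q_k\preceq2Q_{k-1}$. Also $\sigma_k=\mathrm{tr}(I-Q_k^{-1}Q_{k-1})\le\ln\det Q_k-\ln\det Q_{k-1}$, so

$$\sum_k\sigma_k\le dH\ln(1+T).$$

For $M\in\mathcal M$ we have $\nabla f_k(M)=\sum_{t\in I_k}e_t\phi_t^\top$, where $e_t=\lambda_t+\alpha(M\phi_t-v_t)$. By (6), $\sum_{t\in I_k}\|e_t\|^2\le16nL^2$. Cauchy–Schwarz yields

$$\|\nabla f_k(M)\|_{k,*}\le4L\sqrt{n\sigma_k},\qquad \|\nabla f_k(M)\|_F\le4nLW\sqrt H. \tag{7}$$

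Adding the first-order optimality conditions for $\widetilde M_{k-1}$ and $\widetilde M_k$ gives

$$\alpha\|\widetilde M_k-\widetilde M_{k-1}\|_k^2\le\langle\nabla f_k(\widetilde M_{k-1}),\widetilde M_{k-1}-\widetilde M_k\rangle.$$

Thus $\|\widetilde M_k-\widetilde M_{k-1}\|_k\le4L\sqrt{n\sigma_k}/\alpha$. Consecutive norms differ by a factor of at most $\sqrt2$, so convexity and (7) imply

$$\sum_{k\ge1}\big(f_k(\widetilde M_{k-4})-f_k(\widetilde M_k)\big)\le O\Big(\frac{nL^2}\alpha\Big)\sum_k\sum_{j=k-3}^k\sqrt{\sigma_k\sigma_j}=O\Big(\frac{ndHL^2\log T}\alpha\Big).$$

Be-the-leader bounds $\sum_{k\ge1}(f_k(\widetilde M_k)-f_k(N))$ by $f_0(N)\le\alpha nV^2/2$. By (7), using $M^{(k)}$ in place of $\widetilde M_{k-4}$ costs at most $4nLV$ in total. Both terms are $O(nL^2/\alpha)$ by (6). ∎

## 3 Applications to Control

**Energy-Preserving Coordinates.** Since $\Pi(\kappa,\gamma)$ is nonempty, $(A,B)$ is stabilizable. By standard LQR theory, there is a solution $P\succeq I$ of the Riccati equation

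$$P=I+A^\top PA-A^\top PB\,S^{-1}B^\top PA,\qquad S=I+B^\top PB.$$

Let $K_0=-S^{-1}B^\top PA$, $A_0=A+BK_0$, $\tau=\|P\|$ and $\|x\|_P^2=x^\top Px$. Completing the square gives, for all $x$ and $u$,

$$\|x\|^2+\|u\|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|v\|^2,\qquad v=S^{1/2}(u-K_0x). \tag{8}$$

We call $v$ the *normalized input*. Define

$$G_0=[0;S^{-1/2}],\qquad G_i=[I;K_0]A_0^{i-1}BS^{-1/2}\quad(i\ge1).$$

Let $\mathcal G$ be the block lower triangular Toeplitz matrix with blocks $G_{t-s}$, for $1\le s\le t\le T$. A sequence written without a time index denotes the concatenation of its first $T$ terms.

**Lemma 6.** *Let $\delta x,\delta z,\delta v$ be the differences between two trajectories of (1) with the same disturbances, and let $E_t=\|\delta x_t\|_P^2$. Then $\delta z=\mathcal G\,\delta v$ and*

$$E_{t+1}+\|\delta z_t\|^2=E_t+\|\delta v_t\|^2. \tag{9}$$

*Moreover, $\|\mathcal G\|\le1$, $E_t\le\tau\max_s\|\delta v_s\|^2$, and $\|G_i\|\le e^{-(i-1)/(2\tau)}$ for $i\ge1$.*

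*Proof.* We have $\delta x_1=0$, $\delta u_t=K_0\delta x_t+S^{-1/2}\delta v_t$ and $\delta x_{t+1}=A_0\delta x_t+BS^{-1/2}\delta v_t$. Unrolling gives $\delta z=\mathcal G\delta v$, and (8) gives (9). Summing (9) shows that $\|\mathcal G\|\le1$.

Since $\|\delta z_t\|^2\ge E_t/\tau$, we have $E_{t+1}\le(1-1/\tau)E_t+\|\delta v_t\|^2$, which proves the bound on $E_t$. Finally, let $\delta v_1$ be a unit vector and let all later differences in the normalized input vanish. Then $E_2\le1$ and $\|G_i\delta v_1\|^2\le E_{i+1}\le(1-1/\tau)^{i-1}$. ∎

**Policies as Filters.** From now on, $H$ is the least power of two that is at least $(2/\gamma)\ln T$, and

$$h=\lceil4\tau\ln T\rceil,\qquad D=\kappa\sqrt{d/\gamma},\qquad V=DW\sqrt H,\qquad L=L_0+6L_1V. \tag{10}$$

Note that $\kappa W/\gamma\le V=O(\kappa W\sqrt{d\log T}/\gamma)$.

**Lemma 7.** *We have $\tau\le\kappa^2/\gamma$. For every $\pi\in\Pi(\kappa,\gamma)$ there is an $N\in\mathcal M$ such that the normalized inputs of $\pi$ satisfy $\|v_t^\pi-N\phi_t\|\le V/T$ for all $t\le T$.*

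*Proof.* Put $N_i=S^{1/2}(U_i-K_0X_i)$, so that $v_t^\pi=\sum_iN_iw_{t-1-i}$. For a unit vector $e$, apply (8) to $(X_ie,U_ie)$ and sum over $i\ge k$. Since $X_i\to0$,

$$\|X_ke\|_P^2+\sum_{i\ge k}\|N_ie\|^2=\sum_{i\ge k}\|\Phi_ie\|^2\le\frac{\kappa^2}\gamma(1-\gamma)^{2k}. \tag{11}$$

The case $k=0$ gives the bound on $\tau$. Summing this case over an orthonormal basis gives $\sum_i\|N_i\|_F^2\le D^2$, so $N=[N_0,\dots,N_{H-1}]\in\mathcal M$. For general $k$, (11) gives $\|N_k\|\le De^{-\gamma k}$. The omitted terms therefore have total norm at most $TDWe^{-\gamma H}\le V/T$. ∎

**The Controller.** Let $\mathcal G_h$ be $\mathcal G$ with the blocks $G_i$, $i>h$, replaced by zero. Define $\lambda=\mathcal G_h^\top g$. Explicitly,

$$\lambda_t=\sum_{i=0}^hG_i^\top g_{t+i}\qquad(1\le t\le T), \tag{12}$$

with $g_t=0$ for $t>T$. This vector is available after round $t+h$, as Section 2 requires.

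> **Algorithm 3: Adjoint Control.** Run Algorithm 1 or 2 as the learner. In round $t$:
> 1. Observe $x_t$, and give $w_{t-1}=x_t-Ax_{t-1}-Bu_{t-1}$ to the learner.
> 2. Receive $v_t$, and play $u_t=K_0x_t+S^{-1/2}v_t$.
> 3. Observe $g_t$. If $t>h$, give $\lambda_{t-h}$ to the learner.

The next lemma uses only that the learner's filters lie in $\mathcal M$. In particular, it does not assume that the states are bounded.

**Lemma 8.** *Suppose the costs satisfy (2) and are $\alpha$-strongly convex for some $\alpha\ge0$. Then $\|\lambda\|^2\le4L^2T$, and (6) holds. For $\pi$ and $N$ as in Lemma 7,*

$$\sum_t\big(c_t(z_t)-c_t(z_t^\pi)\big)\le R_\alpha(N)+3LV+7\alpha\tau V^2.$$

*Proof.* Apply Lemma 6 to the controller and $\pi$. With $r_t$ as in (3),

$$\|r_t\|\le2V,\qquad\|\delta v_t-r_t\|\le V/T,\qquad\|\delta v_t\|\le3V,\qquad E_t\le9\tau V^2.$$

Also $\|z_t^\pi\|\le\kappa W/\gamma\le V$.

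Let $I$ be an interval of at most $k$ rounds, where either $k\ge\tau$ or $I$ starts at round 1. Summing (9) gives $\sum_{t\in I}\|\delta z_t\|^2\le18kV^2$. The triangle inequality then gives $\sum_{t\in I}\|z_t\|^2\le36kV^2$, and (2) gives

$$\sum_{t\in I}\|g_t\|^2\le kL^2. \tag{13}$$

By Lemma 6, $\|\mathcal G-\mathcal G_h\|\le Te^{-h/(2\tau)}\le1/T$, and so $\|\mathcal G_h\|\le2$. Taking $I=[1,T]$ yields $\|g\|\le L\sqrt T$ and $\|\lambda\|^2\le4L^2T$.

On one batch, $\lambda$ depends on $g$ only over an interval of at most $2n$ rounds, and $2n\ge\tau$. Thus (13) gives the first condition in (6). Strong convexity and (2) force $\alpha\le L_1$, as one sees by letting $\|z\|\to\infty$. This gives the second condition.

By strong convexity, the excess cost over $\pi$ is at most $\langle g,\delta z\rangle-\frac\alpha2\|\delta z\|^2$. For the first term,

$$\langle g,\delta z\rangle=\langle\lambda,r\rangle+\langle g,(\mathcal G-\mathcal G_h)r\rangle+\langle g,\mathcal G(\delta v-r)\rangle\le\langle\lambda,r\rangle+2LV+LV.$$

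For the second term, (9) gives

$$\|\delta z\|^2=\|\delta v\|^2-E_{T+1}\ge\|r\|^2-2\|r\|\,\|\delta v-r\|-9\tau V^2\ge\|r\|^2-13\tau V^2.$$

Combining the two estimates proves the lemma. ∎

The preprocessing computes $P$, $K_0$ and $S^{-1/2}$, and tabulates $G_0,\dots,G_h$ in a further $O(d^3h)$ operations. Outside the learner, Steps 1 and 2 take $O(d^2)$ operations. Step 3 applies the fixed filter $(G_h^\top,\dots,G_0^\top)$ to $g$, which takes $O(d^2\log^2h)$ operations per round. By Lemma 7, both $H$ and $h$ are $O(\kappa^2\gamma^{-1}\log T)$. We can now state the main results. They hold for every realized sequence of disturbances and costs, including adaptively chosen ones.

**Theorem 9.** *For convex costs satisfying (2), Algorithm 3 with Algorithm 1 uses $O(d^2\log^3(\kappa\gamma^{-1}\log T))$ operations in every round, and*

$$\mathrm{Regret}_T\le6LV\sqrt{(h+1)T}=O\left(\Big(\frac{L_0\kappa W\sqrt d\,\log T}{\gamma}+\frac{L_1\kappa^2W^2d\,\log^{3/2}T}{\gamma^2}\Big)\sqrt{\tau T}\right),$$

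*where $\tau\le\kappa^2/\gamma$.*

*Proof.* Combine Lemma 8, for $\alpha=0$, with Theorem 4, and substitute (10). ∎

**Theorem 10.** *For $\alpha$-strongly convex costs satisfying (2), Algorithm 3 with Algorithm 2 uses $O\big(d^3\log^2(d\kappa\gamma^{-1}\log T)\log\frac{TL}{\alpha V}\big)$ operations in every round, and*

$$\mathrm{Regret}_T=O\left(\frac{dL^2}{\alpha\gamma}\Big(\tau+\frac1\gamma\Big)\log^3T\right).$$

*Proof.* Combine Lemma 8 with Theorem 5, using $n=O((\tau+1/\gamma)\log T)$. Since $6\alpha V\le L$, the additive terms in Lemma 8 are $O(\tau L^2/\alpha)$. ∎

**Partial Observation.** Suppose the controller sees only $y_t=Cx_t+e_t$, with $e_1=0$, and pays $c_t(y_t,u_t)$. We use the classical observer construction. Fix $F$ such that $A-FC$ is stable, and run

$$\xi_t=y_t-C\hat x_t,\qquad \hat x_{t+1}=A\hat x_t+Bu_t+F\xi_t,\qquad\hat x_1=0.$$

The error $\varepsilon_t=x_t-\hat x_t$ obeys $\varepsilon_{t+1}=(A-FC)\varepsilon_t+w_t-Fe_t$. Hence $\xi_t=C\varepsilon_t+e_t$ does not depend on the controls, and it is bounded when $w$ and $e$ are. The observed vector $s_t=(\hat x_t,\xi_t)$ satisfies

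$$s_{t+1}=\begin{bmatrix}A&F\\0&0\end{bmatrix}s_t+\begin{bmatrix}B\\0\end{bmatrix}u_t+\begin{bmatrix}0\\\xi_{t+1}\end{bmatrix},\qquad y_t=[C\ \ I]\,s_t. \tag{14}$$

This is an instance of (1). Its costs are convex in $(s,u)$ and satisfy (2) with constants $\chi L_0$ and $\chi^2L_1$, where $\chi=1+\|C\|$.

Consider a linear output-feedback controller with internal state, and let $A_{\rm cl}$ be its closed-loop matrix with the original plant. In (14), with $\xi$ ordered last, its closed-loop matrix has the form $\begin{bmatrix}A_{\rm cl}&E\\0&0\end{bmatrix}$. The nonzero blocks of the $i$-th power, for $i\ge1$, are $A_{\rm cl}^i$ and $A_{\rm cl}^{i-1}E$. So if $\|A_{\rm cl}^i\|\le\kappa(1-\gamma)^i$ for all $i$, the controller lies in $\Pi(\kappa',\gamma)$ for (14). Here $\kappa'/\kappa$ is polynomial in the norms of $B$, $C$, $F$ and the controller's matrices. This proves the following.

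**Corollary 11.** *Under partial observation, the time and regret bounds of Theorem 9 hold against all linear output-feedback controllers whose matrices obey a given norm bound and which satisfy $\|A_{\rm cl}^i\|\le\kappa(1-\gamma)^i$. The parameters are those of (14), with $\kappa'$ in place of $\kappa$ and with $W$ a bound on $\|\xi_t\|$.*

**Lower Bounds.** We allow the controller to see all of $c_t$ after round $t$. We also fix its random choices, if it has any. The expectations below are over random signs that are chosen before the first round.

Let $\ell$ be an integer with $1\le\ell\le1/\gamma$, let $T\ge8/\gamma$, and consider the scalar system

$$x_{t+1}=ax_t+u_t/\ell+W,\qquad a=1-1/\ell. \tag{15}$$

The equality in (11), applied to the zero policy, gives $\tau\le1/(1-a^2)\le\ell$. For $k=1,2$, the gain $K_k=1-k\gamma\ell$ has $|K_k|\le1$ and closed-loop eigenvalue $1-k\gamma$. Both gains lie in $\Pi(2,\gamma)$. Their states are $x_t^{(k)}=W\sum_{i=0}^{t-2}(1-k\gamma)^i$. For $t>\lceil2/\gamma\rceil$ we therefore have

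$$x_t^{(1)}-x_t^{(2)}\ge\frac{3W}{4\gamma}-\frac W{2\gamma}=\frac W{4\gamma}. \tag{16}$$

After the first $\lceil2/\gamma\rceil$ rounds, form $J\ge T/(2\ell)$ consecutive blocks of length $\ell$. The cost is zero outside the blocks. Give each block an independent uniform sign $\sigma$. In round $s+i$ of a block starting at $s$, use the cost

$$c_{s+i}(x,u)=\zeta\sigma\,(x-\beta_iu),\qquad\beta_i=1-a^{\ell-1-i}\in[0,1], \tag{17}$$

where $\zeta>0$ is a scale and $0^0=1$.

By (15), the coefficient of $u_{s+i}$ in $\sum_{j<\ell}x_{s+j}$ is $\ell^{-1}\sum_{k=0}^{\ell-2-i}a^k=\beta_i$. The controls inside the block thus cancel from its total cost. For every trajectory, that total is

$$\zeta\sigma\,(\rho x_s+\rho'),\qquad\rho=\ell(1-a^\ell)\ge\ell/2,$$

where $\rho'$ depends only on $\ell$ and $W$. The state $x_s$ is independent of this block's sign, so every controller has expected total cost zero.

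Let $C_1$ and $C_2$ be the total costs of the two gains. Both have mean zero. Khintchine's inequality states that $\mathbb E|\sum_j\sigma_jp_j|\ge(\frac12\sum_jp_j^2)^{1/2}$. Together with (16), it gives

$$\mathbb E\,\mathrm{Regret}_T\ge-\mathbb E\min\{C_1,C_2\}=\tfrac12\,\mathbb E|C_1-C_2|\ge\frac{\zeta\ell W}{16\gamma}\sqrt{\frac J2}\ge\frac{\zeta W\sqrt{\ell T}}{32\gamma}. \tag{18}$$

Both lower bounds follow from this construction.

**Theorem 12.** *Let $\gamma\le1/2$ and $\kappa=2$. In each case below there are a system, a disturbance sequence and a distribution over differentiable convex costs satisfying (2) on which every controller has the stated expected regret.*

*(a) Let $L_1=0$, let $1\le\ell\le1/\gamma$ be an integer, and let $T\ge16d/\gamma$. The system has dimension $d$ and $\tau\le\ell$, and the regret is $\Omega(L_0W\sqrt{d\ell T}/\gamma)$.*

*(b) Let $L_0=0$ and $T\ge8/\gamma$. The system has dimension two, and the regret is $\Omega(L_1W^2\gamma^{-5/2}\sqrt T)$.*

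*Proof.* (a) Take $A=aI$, $B=I/\ell$ and $\zeta=L_0/2$. Use $d$ phases of $\lfloor T/d\rfloor\ge8/\gamma$ rounds, with zero cost in any remaining rounds. In phase $j$, apply the scalar construction to coordinate $j$ and leave the other coordinates undisturbed. A diagonal gain can choose between $K_1$ and $K_2$ separately in each coordinate, and it remains in $\Pi(2,\gamma)$. So the bounds (18) add over the phases.

(b) Take $\ell=\lfloor1/\gamma\rfloor$, and replace $W$ by $W/2$ in (15). Add an uncontrolled coordinate $y_{t+1}=(1-\gamma)y_t+W/2$, which both gains ignore. They remain in $\Pi(2,\gamma)$. Put $R=W/(2\gamma)$. During the blocks, $y_t\in[3R/4,R]$ for every controller, and both gains have $|x_t|,|u_t|\le R$.

Let $\Psi(p)$ equal $0$ for $p\le-1$, $(p+1)^2/4$ for $|p|\le1$, and $p$ for $p\ge1$. This function is convex, differentiable and 1-Lipschitz, and $\Psi(p)\ge p$. Replace (17) by

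$$c_{s+i}(z)=\frac{L_1R^2}{41}\,\Psi(p(z)),\qquad p(z)=\frac{\sigma(x-\beta_iu)+8y}R-3.$$

The linear form in the numerator has norm at most $9$. The gradient of the cost therefore vanishes unless $\|z\|\ge2R/9$. In that case its norm is at most $9L_1R/41\le L_1\|z\|$, so (2) holds with $L_0=0$.

Along the trajectories of both gains, $p\ge-2+6-3=1$, and so $\Psi(p)=p$. Replacing $\Psi(p)$ by $p$ leaves their costs unchanged and can only lower the controller's cost. The term in $y$ and the constant are the same for all trajectories, so they cancel from the regret. What remains is (17) with $\zeta=L_1R/41$, and (18) gives $\Omega(L_1RW\sqrt{\ell T}/\gamma)=\Omega(L_1W^2\gamma^{-5/2}\sqrt T)$. ∎
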